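# Noise-Free Networks with Standard Exponential STDP Rules Simulate Turing Machines in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cabessa proved that recurrent neural networks with spike-timing-dependent plasticity (STDP) simulate counter machines, and are therefore Turing complete. His construction uses two purpose-built rules, an analog neuron that stores the input, and an external clock, and it can be exponentially slower than a Turing machine. Here, we remove these four limitations in the same setting of noise-free, discrete-time networks. We consider pair-based STDP with exponential windows and bounded weights, under a mild condition at the upper bound. The additive and multiplicative rules satisfy this condition for all positive amplitudes and time constants. For every such rule, every multitape Turing machine and every $\varepsilon>0$, we construct a finite autonomous network that simulates $T$ steps of the machine on an input of length $n<T$ in time $O(T^{1+\varepsilon})$. The input and the tapes are stored in synaptic weights, and no neuron retains an analog value for more than one step. For one specially chosen rule of the class, we obtain a real-time simulation with Boolean neurons only, after linear-time loading of the input.

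## Introduction

Does the computational power of plastic synapses depend on a carefully engineered learning rule? Can a network whose only unbounded memory is synaptic compute efficiently?

Finite networks of Boolean neurons with fixed weights are finite automata [1, 2]. Universality thus requires an unbounded store. This store has been placed in analog activations [3], of which three suffice [4], in continuous spike times [5], and in a growing population of neurons [6]. Turing machines have also been simulated by plastic networks whose size depends on the resources that the computation needs [7, 8].

The closest work is that of Cabessa [9], who placed the store in the weights of a fixed finite network. He proved that every $k$-counter machine is simulated in real time by a network with two STDP rules. Both rules have a window of one time step, and one of them moves a weight exactly along the sequence $1-2^{-j}$. The input is held in an analog neuron, and each transition is triggered from outside. He asked whether the input could also be stored in synapses and whether more biological rules could be used, and he left the complexity of Turing universality for future study.

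The usual model of STDP is rather different. Following the experiments of Bi and Poo [10], it lets the effect of a pair of spikes decay exponentially with their separation [11]. Its weight dependence may be additive [12], multiplicative [13], mixed [14] or a power law [15]. In general, depression does not undo potentiation in these models, so the counters of [9] are not available.

We show that these rules nevertheless support efficient universal computation. Theorem 1 gives a simulation in almost linear time for every *admissible* exponential rule, a class defined below that contains the models just listed, with bounded weights. The rule needs no tuning, although all plastic synapses must obey it exactly. This answers both questions of [9]. Theorem 2 extends the real-time theorem of [9] from counters to stacks, using Boolean neurons and one tuned rule. Proposition 1 shows that neither result is possible with the two original rules. Table 1 summarizes the comparison.

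| | Rules | Input stored in | External clock | Time for $T$ Turing steps | Plastic synapses |
|---|---|---|---|---|---|
| [9] | two, purpose-built | an analog neuron | yes | at least exponential in the worst case | 3 |
| Theorem 1 | any one admissible rule | synapses | no | $O(T^{1+\varepsilon})$ | a number depending on the rule, the machine and $\varepsilon$ |
| Theorem 2 | one tuned admissible rule | synapses | no | $O(T)$ | 2 per tape, plus $O(1)$ |

**Table 1. Simulation of Turing machines by STDP networks.** Here $T$ exceeds the input length.

The main idea is to *read by replay*. After a postsynaptic spike, successive presynaptic spikes depress a weight by geometrically decreasing amounts, so their pattern is recorded in the weight. To recover the pattern, the network reproduces it on a second synapse, and the remaining differences of weights tell it which symbol comes next. Both synapses undergo the same nonlinear updates, so the rule never has to be inverted.

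The resulting memory cannot pause while it is being read. To use it efficiently, we adapt the hierarchy of queues of Hühne [16] and its synchronous version due to Li and Wang [17]. In [17], the queue lengths are fixed in advance from a space bound. Our network has to grow its own queues, and slowly enough for used synapses to be reset.

## Materials and methods

### Recurrent Neural Networks

We use the networks of [9]. A network has finitely many cells. Its non-input cells start at $0$ and evolve by

$$z_i(t+1)=f_i\Big(\sum_j a_{ij}(t)\,z_j(t)+c_i\Big),$$

where the sum includes the input cells, which are Boolean. A *Boolean* cell has $f_i=\theta$, with $\theta(z)=1$ for $z\ge1$ and $\theta(z)=0$ otherwise. An *analog* cell has $f_i(z)=\min(1,\max(0,z))$. A cell *spikes* when its activation is $1$. Connections are static or plastic. Biases, static weights and initial weights are rational.

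Networks of this kind are universal even without plasticity [3]. We therefore call a network *synaptic* if it has no connection from an analog cell to an analog cell, self-connections included. Its analog activations at time $t$ are determined by the Boolean activations and the weights at time $t-1$. A synaptic network without plastic connections is a finite automaton.

An input $u\in\{0,1\}^n$ is presented at times $0,\dots,n-1$ by spikes of the cells $in_0,in_1$. The cell $end$ spikes at time $n$, and no further signal is given. The network accepts or rejects according to which of two output cells spikes first. It *recognizes* the set of accepted words. We occasionally consider *input on request*, where each symbol is delivered one step after a designated cell spikes.

### STDP Rules

An *exponential rule* consists of:

- an interval $I=[w_{\min},b]$ with rational endpoints $0\le w_{\min}<b<1$;
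- real decay factors $\gamma_+,\gamma_-\in(0,1)$;
- continuous functions $F_+,F_-:I\to[0,\infty)$;
- a pairing parameter $\kappa\in\{0,1\}$.

Let $p(t),q(t)\in\{0,1\}$ indicate the presynaptic and postsynaptic spikes. The weight $w$ and the traces $x,y$, with $x(0)=y(0)=0$, obey

$$
\begin{aligned}
w(t+1)&=\operatorname{clip}_I\big(w+q\,x\,F_+(w)-p\,y\,F_-(w)\big),\\
x(t+1)&=\gamma_+\big(x+p(1-\kappa x)\big),\\
y(t+1)&=\gamma_-\big(y+q(1-\kappa y)\big),
\end{aligned}\tag{1}
$$

where the right-hand sides are evaluated at time $t$ and $\operatorname{clip}_I$ is the projection onto $I$. This is the pair-based model [11] in discrete time, with $\gamma_\pm=\exp(-1/\tau_\pm)$. The value $\kappa=0$ gives all-to-all pairing, and $\kappa=1$ gives nearest-neighbour pairing. The normalization $b<1$ makes a single synapse subthreshold.

The rule is *admissible* if it satisfies two conditions.

- **(A1)** $F_-(b)>0$, and $F_-$ is Lipschitz near $b$.
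- **(A2)** Either $F_+(w)/(b-w)\to\infty$ as $w\uparrow b$, or $F_+$ is $C^1$ near $b$ with $F_+(b)=0$ and $F_+'(b)<0$.

For example,

$$F_+(w)=A_+(b-w)^{\mu},\qquad F_-(w)=A_-(w-w_{\min})^{\nu}$$

is admissible for all $A_\pm>0$ and $\mu,\nu\in[0,1]$. This family contains the additive, multiplicative, mixed and power-law weight dependences of [12–15].

### Turing Machines and Stack Machines

Turing machines are deterministic and have finitely many tapes, each infinite to the right.

A *$k$-stack machine* has a deterministic finite control, a one-way input with an end marker, and $k$ binary stacks, each resting on an infinite sequence of zeros. A transition depends on the state, the top bits and, unless it is an $\epsilon$-transition, the next input symbol. It pushes or pops at most one bit per stack. A counter is a stack of ones. A tape is simulated with constant delay by two stacks.

### Loop Machines

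Our intermediate model has a finite control and finitely many *loops*, which resemble delay-line memories. A loop holds a nonempty word over a finite alphabet, whose last letter carries an end flag. Initially, the word is a single blank.

Each loop goes through consecutive *revolutions*. In the $j$-th step of a revolution, the control sees the $j$-th letter of the word, if there is one, and writes the $j$-th letter of a new word. The revolution ends when the control writes a flagged letter. The new word must be at least as long as the old one. It replaces the old one, and the next revolution starts at the following step. All loops advance at every step, so an unused loop must be copied unchanged.

Let $\ell_j$ be the length of the word written in revolution $j\ge1$ of a loop, and put $\ell_j=1$ for $j\le0$. The machine is *$m$-slow* if every loop always satisfies

$$\ell_j\le2\,\ell_{j-m}.\tag{2}$$

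The input is a word with a flagged last letter, shown to the control during the first steps at one letter per step. Once, at any later step, the control may ask to see it again. This second showing begins at the following step.

## Results

### Construction

Fix an admissible rule. The network consists of *buffer modules*, which record and replay words, and a Boolean *control module*. We first choose constants, all of which depend on the rule only.

**Constants.** Put $\varphi=F_-(b)$ and $g=\gamma_-^4$, and define

$$\Phi_x(w)=\min\big(b,\;w+xF_+(w)\big).$$

Note that $\Phi_x(b)=b$. There are an integer $d\ge4$, numbers $\lambda\in(0,1)$ and $\Lambda>0$, and an interval $J=[b-\delta,b]$ with $0<\delta<b-w_{\min}$, such that

$$F_-\text{ is }\Lambda\text{-Lipschitz on }J,\qquad |F_--\varphi|\le g\varphi/8\ \text{ on }J,\tag{3}$$

$$\Phi_x\text{ is }\lambda\text{-Lipschitz on }J\text{ for all }x\in[\gamma_+^d,2\gamma_+^d].\tag{4}$$

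Indeed, in the first case of (A2), take $d=4$ and $\delta$ so small that $\gamma_+^4F_+(w)\ge b-w$ on $J$. Then $\Phi_x$ is constant on $J$. In the second case, take $J$ on which $0<c\le-F_+'\le c'$, and then $d\ge4$ with $2\gamma_+^dc'\le1$. The derivative of $w+xF_+(w)$ lies in $[0,1-c\gamma_+^d]$, which gives (4). In both cases, (3) follows from (A1) after decreasing $\delta$.

For an integer $h>d$, put $\rho=\gamma_-^h$ and $\eta=\gamma_-^{h-d}$. Both tend to $0$ as $h$ grows. Fix $h$ so large that

$$
\begin{gathered}
\rho\le\tfrac12,\qquad 2\gamma_+^{h-4}\le1-\gamma_+^h,\qquad 16\eta\varphi\le(1-\lambda)\delta,\\
\lambda(1+2\eta\Lambda)<1,\qquad \exp(8\eta\Lambda)\le2,\qquad
\Big(1+\frac g8\Big)\frac{1+\rho}{(1-\rho)^2}\le1+\frac g4 .
\end{gathered}\tag{5}
$$

**Frames.** Time is divided into *frames* of $h$ steps, whose positions $0,\dots,h-1$ are called *phases*. Every plastic synapse starts at weight $b$ and has its own presynaptic and postsynaptic cells. In each frame, it receives one of three spike patterns.

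| Frame | Presynaptic spikes | Postsynaptic spike |
|---|---|---|
| probe | phase $0$ | none |
| write | phases $0$ and $4$ | none |
| reset | phase $0$ | phase $d$ |

**Lemma 1.** *Under any sequence of frames, the following hold.*

1. *At the start of every frame, $y\le\eta/(1-\rho)\le2\eta$. Directly after a reset frame, $y\ge\eta$.*
2. *At phase $d$ of a reset frame, $x\in[\gamma_+^d,2\gamma_+^d]$.*
3. *The weight stays in $J$.*
4. *Directly after the first reset frame, $(w,y)=(b,\eta)$.*

*Proof.* By (1), a trace with decay factor $\gamma$ is at most the sum of $\gamma^k$ over the ages $k\ge1$ of the earlier spikes. It is at least the term of the latest spike. Summing over frames gives item 1. In the same way, at the start of a frame we have $x\le2\gamma_+^{h-4}/(1-\gamma_+^h)\le1$, which gives item 2.

Before the first postsynaptic spike, $y=0$ and the weight stays at $b$. Since $\Phi_x(b)=b$, item 4 follows.

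Suppose that $b-w\le\lambda\delta$ just after a postsynaptic spike, as is true for the first one. Until the next postsynaptic spike, the values of $y$ at presynaptic spikes have sum at most $2\cdot2\eta/(1-\rho)\le8\eta$. We have $F_-\le2\varphi$ on $J$. By induction over these spikes, the total depression is at most $16\eta\varphi\le(1-\lambda)\delta$ and the weight remains in $J$. By (4), the next postsynaptic spike restores $b-w\le\lambda\delta$. This proves item 3. ∎

In particular, the lower clipping never acts. Now consider two synapses, each observed directly after a reset frame, possibly at different times. We call their states *$\ell$-matched* if

$$|w-w'|+8\varphi\,|y-y'|\le\frac g{16}\,\eta\varphi\rho^{\ell}.\tag{6}$$

By Lemma 1, two synapses that have just had their first reset frame are $\ell$-matched for every $\ell$. The next lemma allows used synapses to be matched again.

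**Lemma 2.** *There is an integer $C_0\ge1$ such that, for every $\ell\ge1$, two synapses whose last $C_0\ell$ frames were resets are $\ell$-matched.*

*Proof.* Let $\Delta_w,\Delta_x,\Delta_y$ be the absolute differences of the two states, each taken at the start of a reset frame. By (3) and Lemma 1, the weights differ by at most $(1+2\eta\Lambda)\Delta_w+2\varphi\Delta_y$ after the spike at phase $0$. Each trace update is $\gamma_\pm$-Lipschitz. Hence, by (4), the differences after the frame satisfy

$$
\begin{gathered}
\Delta_w'\le\lambda(1+2\eta\Lambda)\Delta_w+(\max F_+)\,\Delta_x+2\varphi\,\Delta_y,\\
\Delta_x'\le\gamma_+^h\Delta_x,\qquad \Delta_y'\le\rho\,\Delta_y.
\end{gathered}
$$

The matrix of these inequalities is nonnegative and triangular, with diagonal entries less than $1$. The initial differences are uniformly bounded. There are therefore $C>0$ and $\zeta\in(0,1)$ such that the left-hand side of (6) is at most $C\zeta^r$ after $r$ resets. Choose $C_0$ with $\zeta^{C_0}\le\rho\cdot\min\big(1,\,g\eta\varphi/(16C)\big)$. ∎

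From now on, $m=2C_0$.

**Buffer module.** A buffer over an alphabet $\Gamma$ has two plastic synapses for each $a\in\Gamma$: a *recorder* $rec_a$ and a *player* $play_a$. Let $u=u_0\cdots u_{\ell-1}$ be a word over $\Gamma$.

*Recording* starts directly after a reset frame of all the recorders. In its frame $j$, for $0\le j<\ell$, the recorder $rec_{u_j}$ receives a write frame and the other recorders receive probe frames. Afterwards, all recorders receive probe frames until the replay is over.

*Replay* starts at any frame after the recording has ended, directly after a reset frame of all the players. In each of its frames, consider the *gaps*

$$G_a=w(play_a)-w(rec_a),\qquad a\in\Gamma,$$

taken at phase $0$. The buffer outputs the letter with the largest gap. The player of that letter receives a write frame, and the other players receive probe frames. The two kinds of frame agree until phase $4$, which leaves time for the choice.

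**Lemma 3.** *Suppose that, for each $a$, the state of $rec_a$ at the start of the recording and that of $play_a$ at the start of the replay are $\ell$-matched. Then, in frame $j<\ell$ of the replay, $G_{u_j}>G_a$ for all $a\ne u_j$. Thus the buffer outputs $u$.*

*Proof.* We use induction on $j$. Let $w_a^i$ be the weight of $rec_a$ exactly $i$ frames after the start of the recording, and let $y_a\in[\eta,\eta/(1-\rho)]$ be its trace at that start. If the replay starts $N\ge\ell$ frames after the recording starts, then in frame $j$ of the replay

$$G_a=\big(w_a^j-w_a^{N+j}\big)+E_a,\qquad E_a=w(play_a)-w_a^j .$$

We first bound $E_a$. By the induction hypothesis, the player has received the same $j$ frames as the recorder did. They contain no postsynaptic spike. Let $\Delta_w,\Delta_y$ be the initial differences. A presynaptic spike $k$ steps after the start turns an absolute weight difference $D$ into at most

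$$(1+2\eta\Lambda\gamma_-^k)D+2\varphi\gamma_-^k\Delta_y .$$

The sum of $\gamma_-^k$ over these spikes is at most $2/(1-\rho)\le4$. By (5) and (6),

$$|E_a|\le\exp(8\eta\Lambda)\,(\Delta_w+8\varphi\Delta_y)\le\frac g8\,\eta\varphi\rho^{j}.$$

Next, $w_a^j-w_a^{N+j}$ is the total depression of the recorder in its frames $j,\dots,N+j-1$. In frame $i$, its trace is $y_a\rho^i$ at phase $0$ and $g\,y_a\rho^i$ at phase $4$. If $a=u_j$, then frame $j$ is a write frame, and (3) gives

$$w_a^j-w_a^{N+j}\ge(1+g)\Big(1-\frac g8\Big)\eta\varphi\rho^j\ge\Big(1+\frac{3g}4\Big)\eta\varphi\rho^j .$$

If $a\ne u_j$, then frame $j$ has one spike and each later frame has at most two, so

$$w_a^j-w_a^{N+j}\le\Big(1+\frac g8\Big)\varphi\,\frac{\eta\rho^j}{1-\rho}\Big(1+\frac{2\rho}{1-\rho}\Big)\le\Big(1+\frac g4\Big)\eta\varphi\rho^j .$$

Hence $G_a/(\eta\varphi\rho^j)$ is at least $1+5g/8$ for $a=u_j$, and at most $1+3g/8$ otherwise. ∎

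**Control module.** We now show that the frames can be chosen by any finite automaton that observes the order of the gaps.

Each plastic synapse joins a Boolean presynaptic cell to an analog postsynaptic cell of bias $0$. The other inputs of the latter come from Boolean control cells, with weight $1$. Since $b<1$, it spikes exactly when a control cell has spiked one step earlier.

The clock is a chain of $h$ Boolean cells. Its first cell has bias $1$ and is inhibited by every cell of the chain except the last. One spike then travels along the chain with period $h$. A frame proceeds as follows.

- At phase $0$, the clock makes all presynaptic cells spike.
- At phase $1$, the activation of each postsynaptic cell equals the weight its synapse had at phase $0$.
- At phase $2$, for each buffer and each pair $a,a'$, a Boolean comparator takes the value $\theta(1+G_a-G_{a'})$. It does so through four connections of weight $\pm1$ from the postsynaptic cells. At the same phase, other Boolean cells present the state of the automaton and its current input. The initial state has the all-zero code.
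- At phase $3$, exactly one *case cell* spikes. There is one such cell for each possible value of the bits presented at phase $2$, and it computes the corresponding conjunction, gated by the clock.
- The case cell causes the required presynaptic spikes at phase $4$ and any output spike. Through fixed delay chains, it causes the postsynaptic spikes at phase $d$ and presents the new state at phase $2$ of the next frame.

No connection joins two analog cells, so the network is synaptic.

**Assembling the modules.** Cut the input stream, including the signal $end$, into consecutive *packets* of $h$ time steps. The packets form a word $\hat u$ over a finite alphabet. Its last letter is the one that contains $end$.

**Lemma 4.** *For every $m$-slow loop machine, there is a synaptic network that, on input $u$, simulates the machine on $\hat u$. After a constant initial delay, it uses one frame per step.*

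*Proof.* Give each loop $m+2$ buffers, indexed modulo $m+2$. The word written in revolution $j$ is recorded in buffer $j$. It is replayed during the first $\ell_j$ frames of revolution $j+1$, and its flag tells the control when the replay is over. The recorders of this buffer receive probe frames throughout revolution $j+1$, and so do its players once the replay is over. In all other frames, the synapses receive resets.

The simulation begins with a prologue of $m+1$ frames, regarded as revolutions $-m,\dots,0$ of length $1$. The initial blank is recorded in revolution $0$.

Consider the word of revolution $j\ge0$. Its recorders have been reset throughout revolutions $j-m,\dots,j-1$, and its players throughout revolutions $j-m,\dots,j$. Lengths never decrease. By (2), each of these periods therefore has at least

$$m\,\ell_{j-m}\ge m\,\ell_j/2=C_0\ell_j$$

frames. By Lemmas 2 and 3, the word is replayed correctly.

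One further buffer stores the input. Fixed delay chains present the $i$-th packet to the control in the frame of step $i$. The recorders of this buffer receive their first reset in the last frame of the prologue, and then record $\hat u$. Its players receive their first reset in the frame in which the second showing is requested, and then replay. At all other times, these synapses receive probe frames. By item 4 of Lemma 1, Lemma 3 applies whatever the length of $\hat u$.

This schedule requires only finitely many states in addition to those of the loop machine, so the control module implements it. ∎

### Turing completeness

It remains to program a slow loop machine. As in [16, 17], we use stores of geometrically increasing lengths.

**Lemma 5.** *Let $\mathcal M$ be a Turing machine and let $m,K\ge1$. There is an $m$-slow loop machine that accepts, rejects or runs forever exactly as $\mathcal M$ does. If $\mathcal M$ halts on an input of length $n\ge1$ within $T$ steps and $S$ cells per tape, where $n\le S\le T$, then the loop machine halts within $O(TS^{2/K})$ steps.*

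*Proof.* Constants may depend on $\mathcal M$, $m$ and $K$. We use loops $0,\dots,K$ of lengths $L_i=B^i$, where $B$ is a power of two, initially $1$. Each loop has a twin, on which the same letters are written except during the doublings described next. We keep all loops *aligned*: they periodically start a revolution at the same step. The control detects these common starts from the flags. Since all lengths are powers of two, each revolution of a longer loop consists of whole revolutions of any shorter one.

*Growth.* To double a loop with content $v$, wait for a common start. Extend one revolution of the loop over two revolutions of its twin, copying the letters of the twin. Then extend one revolution of the twin over one revolution of the loop, again copying. Both now hold $vv$, and alignment is preserved. Finally, let $m$ revolutions of the doubled loop pass. Lengths change in no other way, so the machine is $m$-slow.

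A *growth step* doubles loop $i$ exactly $i$ times, for each $i$, and thus replaces $B$ by $2B$. For some constant $c$, it takes between $L_K$ and $cL_K$ steps, where $L_K$ is the new length.

*Loading the input.* Perform growth steps from the start, until one of them finishes with the input completely shown. The time elapsed is at most $2cL_K$, so $n\le2cL_K$. The preceding growth step, if any, finished before the input did, so $L_K\le2^Kn$. After a fixed number of further growth steps, $n\le L_K=O(n)$. Request the second showing at the last step of a revolution of loop $K$. The input can then be copied to that loop in one revolution.

*Recursive simulation.* For each tape, loop $i$ has three tracks. Their concatenation represents a *window* of $3L_i$ consecutive tape cells. The head position is marked, and the head mark of the first tape carries the state of $\mathcal M$. A halted machine is regarded as repeating its configuration.

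We define a procedure $\mathrm{Run}_i$ that advances these windows by $L_i$ steps of $\mathcal M$, provided that each head starts in the middle third of its window. For $i=0$, the control sees the windows in full and performs one transition.

Let $i\ge1$. A *scan* consists of three revolutions of loop $i$, in which the control attends to the three tracks in turn. The revolutions of loop $i-1$ cut a scan into $3B$ *blocks* of length $L_{i-1}$. The procedure $\mathrm{Run}_i$ repeats the following $B$ times.

1. For each tape, place a pointer on the first block. While the block after the pointer does not contain the head, advance the pointer by one block. Each test and each move takes one scan.
2. For each tape, copy the three blocks that begin at the pointer to the three tracks of loop $i-1$. This takes one scan, since each block passes in step with a revolution of loop $i-1$.
3. Call $\mathrm{Run}_{i-1}$.
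4. Copy the blocks back and erase the pointers.

To count the repetitions, clear an extra track of loop $i$ on entry and mark one of its $B$ blocks each time. The recursion has depth at most $K$, so it is handled by the finite control.

Before any repetition, a head has moved by at most $(B-1)L_{i-1}$ cells from the middle third. It is therefore in neither the first nor the last block, and the three blocks of step 2 exist. The head is in the middle one, as $\mathrm{Run}_{i-1}$ requires, and it cannot leave the three blocks in $L_{i-1}$ steps. Correctness follows by induction on $i$.

Apart from the recursive call, a repetition uses $O(B)$ scans. The running times $t_i$ thus satisfy $t_i\le B\,(t_{i-1}+O(BL_i))$, that is,

$$t_i/L_i\le t_{i-1}/L_{i-1}+O(B^2).$$

Hence $t_K=O(B^2L_K)$.

*The main loop.* In loop $K$, each tape begins at the first cell of the middle track, and all its nonblank cells lie in the window. Call $\mathrm{Run}_K$, and then scan the result. If $\mathcal M$ has halted, give its answer. If all heads are in the middle third, call $\mathrm{Run}_K$ again.

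Otherwise, some head is in the last third. Put a separator on the last letter of loop $K$ and perform a growth step. The loop now holds $2^K\ge2$ separated copies of its old content. In one revolution, write on each middle track the middle track of the first copy, then the last track of the second copy, and then blanks. At the same time, blank the outer tracks and erase the separators. All heads are now in the middle third, and the calls of $\mathrm{Run}_K$ resume.

Such a growth step occurs only when $\mathcal M$ has visited more than $L_K$ cells of a tape. So $L_K=O(S)$ throughout, and all growth steps together take time $O(S)$. Every call of $\mathrm{Run}_K$ but the last performs $L_K$ actual steps of $\mathcal M$. The sum of $L_K$ over all calls is therefore at most $T+O(S)$. Since $B^2=L_K^{2/K}=O(S^{2/K})$, the total time is $O(TS^{2/K})$. ∎

**Theorem 1.** *Let an admissible exponential rule, a multitape Turing machine $\mathcal M$ and $\varepsilon>0$ be given. There is a synaptic network $\mathcal N$, all of whose plastic synapses obey this rule, that accepts, rejects or gives no answer exactly as $\mathcal M$ does. If $\mathcal M$ halts on an input of length $n$ within $T$ steps and $S$ cells per tape, where $n<S\le T$, then $\mathcal N$ answers within*

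$$O(TS^{\varepsilon})\subseteq O(T^{1+\varepsilon})$$

*time steps. The network and the implied constant depend only on the rule, $\mathcal M$ and $\varepsilon$.*

*Proof.* Take $h$ and $m$ from the construction, and an integer $K\ge2/\varepsilon$. Let $\mathcal M'$ unpack $\hat u$ into $u$ and then run $\mathcal M$. It uses time $O(T)$ and space $O(S)$. Apply Lemma 5 to $\mathcal M'$, and Lemma 4 to the resulting loop machine. ∎

The rule enters the static wiring only through the three integers $d$, $h$ and $m$. Its amplitudes and time constants need not even be computable. For rational rules, we obtain an exact characterization.

**Corollary 1.** *Fix an admissible rule with rational $\gamma_\pm$ and with $F_\pm$ piecewise affine with rational coefficients. The synaptic networks using this rule recognize exactly the recursively enumerable languages. The languages that they decide in polynomial time are exactly those in $\mathbf P$.*

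*Proof.* Theorem 1 gives one inclusion in each statement. Conversely, fix a network. There is an integer $D$ such that the traces at time $t$ have denominators dividing $D^t$, and such that the denominator of each $w(t+1)$ divides $D^{t+1}$ times that of $w(t)$. All state variables are bounded, so at time $t$ they have $O(t^2)$ bits. A Turing machine therefore simulates $t$ steps of the network exactly, in time polynomial in $t$. ∎

### Real-time simulation

If the rule may be chosen, then both the slowdown and the analog cells can be removed. Consider the admissible rule

$$\kappa=1,\quad\gamma_\pm=\tfrac12,\quad I=[0,\tfrac34],\quad F_-(w)=\tfrac14,\quad F_+(w)=\min\big(2w,\ \tfrac14,\ \tfrac32-2w\big).\tag{7}$$

We store a stack in the digits of a number, as in [3], and operate on it by spike patterns alone.

**Theorem 2.** *Every $k$-stack machine is simulated by a network of Boolean cells with $k+O(1)$ plastic synapses obeying rule (7). After $O(n+1)$ steps for loading an input of length $n$, each transition takes a number of steps bounded by an absolute constant. With input on request, $k$ plastic synapses suffice and no loading is needed.*

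*Proof.* Each stack uses one synapse. Its postsynaptic cell is Boolean with bias $0$, and has two further inputs: a *force* cell with weight $1$ and a *test* cell with weight $21/32$. Since $w\le3/4$, the control can impose any spike pattern on the synapse. If the test cell and the presynaptic cell spike together, without the force cell, then the postsynaptic cell spikes at the next step exactly when $w\ge11/32$.

Put $v=16w$. Apart from clipping to $[0,12]$, the update (1) reads

$$v\mapsto v+q\,x\min(2v,\,4,\,24-2v)-4\,p\,y.$$

Write *pre*, *post* and *both* for the steps with $(p,q)=(1,0)$, $(0,1)$ and $(1,1)$. After a step *both*, we have $x=y=1/2$. An initial step of this kind leaves the weight unchanged, since the traces start at $0$. From $x=y=1/2$, substitution gives the following effects, with no clipping.

| Pattern | Steps | Effect on $v$ |
|---|---|---|
| $H$ | both | $v$ on $[2,10]$ |
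| $U$ | post, both | $v+1$ on $[2,8]$, and $(v+10)/2$ on $[8,10]$ |
| $V$ | post, post, both | $v+3/2$ on $[2,7]$ |
| $D$ | pre, both | $v-1$ on $[4,10]$, and $2v-5$ on $[7/2,4]$ |

Every pattern ends with *both*, so patterns can be concatenated. We read them from left to right.

Encode a stack $s_1s_2\cdots$, top first, by $v=5+s$ with $s=\sum_i s_i2^{-i}$. Only finitely many bits are nonzero. Hence $s\in[0,1)$, and $s_1=1$ exactly when $v\ge11/2$.

*Push.* The pattern $U^4D^4$ acts by

$$5+s\ \mapsto\ 8+s\ \mapsto\ 9+s/2\ \mapsto\ 5+s/2 .$$

This pushes $0$. Following it by $VD$ adds $1/2$, which pushes $1$ instead.

*Read.* Perform $H$ together with a spike of the test cell. At the next step, make the presynaptic cell spike. The postsynaptic cell spikes at this step exactly when $s_1=1$, which informs the control. Finish with a step *both*. If $s_1=1$, the synapse has received $HHH$ and is unchanged. If $s_1=0$, it has received $HD$, and a subsequent $U$ restores it.

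*Pop.* Let $s=(s_1+s')/2$, where $s_1$ has been read. If $s_1=0$, first apply $VD$. In both cases we now have $v=11/2+s'/2$, and $D^3U^3$ acts by

$$11/2+s'/2\ \mapsto\ 7/2+s'/2\ \mapsto\ 2+s'\ \mapsto\ 5+s'.$$

To simulate a transition, read all stacks in parallel, select the transition by one layer of case cells, and launch the required patterns through delay chains. The state is kept in Boolean cells, and waiting synapses receive $H$. The duration is independent of the machine. This proves the statement for input on request.

For the ordinary input protocol, code the symbols $0,1,end$ by the three nonzero pairs of bits. Let $c$ be an absolute bound on the time for two pushes. Push the $i$-th input symbol on auxiliary stack $i\bmod c$, each such stack having its own pattern circuits. When all symbols are stored, pop these stacks in reverse cyclic order, starting with the one that received $end$. Push the symbols on one further stack, and stop on meeting the pair $00$. This takes $O(n+1)$ steps and leaves the input on that stack, first symbol on top. It can then be read with constant delay. ∎

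Counters are stacks, so Theorem 2 includes the real-time simulation of $k$-counter machines. Its delay does not depend on the set $Q$ of states, whereas the delay in [9] is $17+3(|Q|-1)$.

### Necessity of changing the rules

The first rule of [9] allows finitely many weights. The second allows the weights $1-2^{-j}$ and changes $j$ by at most one per step. The classical counting argument for counter machines [18] therefore applies.

**Proposition 1.** *No synaptic network with the two rules of [9] recognizes $L=\{uu:u\in\{0,1\}^*\}$. If such a network recognizes $L$ with input on request, then it takes time $2^{\Omega(n)}$ on some word of $L$ of each even length $n$.*

*Proof.* Up to time $t$, each weight ranges over $O(t+1)$ values. The analog activations are determined by the preceding weights and Boolean activations. So the number of global states reachable by time $t$, over all inputs, is polynomial in $t$.

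Suppose that the network recognizes $L$. For $u\in\{0,1\}^r$, consider its state on input $uu$ when the $r$-th symbol is delivered. It cannot have answered by then, since $u$ has continuations both inside and outside $L$. These $2^r$ states are distinct, since otherwise some word $u'u$ with $u'\ne u$ and $|u'|=r$ would be accepted. One of them is thus reached only at time $2^{\Omega(r)}$. Under the ordinary protocol, all of them are reached by time $r$, which is impossible for large $r$. ∎

The same count applies to the full construction of [9], which follows a one-way counter machine step by step. By contrast, a multitape Turing machine decides $L$ in linear time. So every admissible rule decides it in time $O(n^{1+\varepsilon})$, and rule (7) in time $O(n)$.

## Discussion

Efficient synaptic computation does not require a rule designed for the purpose. In the noise-free model, every admissible exponential rule suffices, and the input can be stored by the same mechanism as the tapes. In Theorem 1, the recorded letters are carried by the weights: the postsynaptic trace depends only on the times of the resets, and the presynaptic trace acts only during resets.

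The tail of the learning window is essential to this generality. If the window of an additive rule with rational parameters is truncated, then the bounded weights take finitely many values, and every synaptic network with that rule is a finite automaton.

The results have limits. Like any finite universal network with bounded state variables, ours needs unbounded precision. Replay requires a recorder and its player to obey the same rule, and we prove no tolerance to noise or to differences between synapses. The number of plastic synapses in Theorem 1 is independent of the input, but it is much larger than the three used in [9]. The networks are engineered, and we do not suggest that biological circuits operate in this way.

Two questions remain open. The first is whether every admissible rule allows a simulation in linear time. The second is whether the analog read-out cells of Theorem 1 can always be replaced by Boolean cells with at most polynomial slowdown. Theorem 2 shows that both are possible for at least one rule.
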